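# On Greedy Coverage with Solar-Powered Sensors: A Counting Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the theorem of Tang *et al.* that greedy activation of solar-powered sensors achieves at least half of the optimal coverage utility. We keep their assumptions: the utility is non-decreasing, submodular and zero on the empty set; all sensors have the same recharge-to-discharge ratio $\rho$, with $\rho$ or $1/\rho$ an integer; and the working time is a whole number of charging periods. We divide the utility of each time-slot among its active sensors and count how often each sensor appears. This takes one chain of inequalities for $\rho>1$ and one for $\rho\le1$. The proof needs no induction over instances, no potential function and no reduction to a single period. For $\rho\le 1$ it gives the factor $1-1/T$, where $T\ge2$ is the number of slots in a period.**

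***Index Terms*—Sensor scheduling, rechargeable battery, submodular utility, greedy algorithm.**

## I. Introduction

A solar-powered sensor must alternate between sensing and recharging, so a network of such sensors has to decide which of them work in each time-slot. Tang *et al.* [1] modeled the quality of coverage by a submodular utility. They scheduled one charging period greedily and repeated that schedule. Their main result is that this achieves half of the optimal utility, both when recharging is slower than discharging ($\rho>1$, their Theorem 4.3) and when it is not ($\rho\le1$, their Theorem 4.4).

Existing proofs: For $\rho>1$, the proof in [1] is an induction on the number of sensors. It builds a residual instance, checks that this instance is submodular, distinguishes two cases, and finally passes from one period to many. For $\rho\le1$ the proof is omitted. The one-period statement for $\rho>1$ is a case of the classical greedy guarantee for submodular welfare [2], [3]. The shortest proof of that guarantee known to us [4] follows a potential along a sequence of hybrids of the greedy and optimal solutions.

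Our approach: We look only at finished schedules. Overlay the optimal schedule on the greedy one, and evaluate each slot by adding its sensors *in the order in which the algorithm scheduled them*. No activation of a sensor then adds more than that sensor's greedy gain. The overlay activates each sensor at most twice as often as the greedy schedule does, so it is worth at most twice as much.

This paper makes two contributions, both in the model of [1].

1) *A counting proof for $\rho>1$:* We prove the factor $1/2$ directly for any number of periods. The only property of the optimal schedule that we use is how many times it can activate a sensor.

2) *A one-line proof for $\rho\le1$:* The same division of utility gives the factor $1-1/T\ge1/2$. It also shows that the greedy rule plays no role in this guarantee.

The tool behind both proofs is the standard chain rule for set functions. Section V credits its sources and compares our proof with the earlier ones.

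**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $V$ | Set of sensors |
| $T$, $\alpha$, $\mathcal L=\alpha T$ | Slots per period, number of periods, total number of slots |
| $S_t$, $X_t$ | Active sets in slot $t$ of the greedy and the optimal schedule |
| $U_{ALG}$, $U_{OPT}$ | Total utilities of these two schedules |
| $U(v\mid A)$ | Marginal utility $U(A\cup\{v\})-U(A)$ |

## II. Problem Formulation

### A. Network and Charging Model

The network is a finite set $V$ of sensors with a common recharge time and a common discharge time. Let $\rho$ be the ratio of the first to the second.

- If $\rho>1$, then $\rho$ is an integer and a period has $T=\rho+1$ slots. A sensor may be active at most once in any $T$ consecutive slots.
- If $\rho\le1$, then $1/\rho$ is an integer and a period has $T=1+1/\rho$ slots. A sensor must be passive at least once in any $T$ consecutive slots.

In both cases $T\ge2$.

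### B. Utility Functions

A slot with active set $A\subseteq V$ earns $U(A)$. We assume that $U(\emptyset)=0$, that $U$ is non-decreasing, and that $U$ is submodular:

$$U(v\mid B)\le U(v\mid A)\qquad\text{for }A\subseteq B\subseteq V\setminus\{v\}.$$

The multi-target utility of [1] is $U(A)=\sum_i U_i(A\cap V(\mathbf O_i))$, where $V(\mathbf O_i)$ is the set of sensors that monitor target $\mathbf O_i$. It inherits all three properties from the functions $U_i$. The region utility of [1] has the same form, with subregions as targets.

### C. Problem Statement

The network works for $\mathcal L=\alpha T$ slots, where $\alpha\ge1$ is an integer. A schedule is a sequence $A_1,\dots,A_{\mathcal L}$ of active sets. It is feasible if it obeys the rule in Section II-A. The goal is a feasible schedule that maximizes $\sum_t U(A_t)$, or equivalently the average utility. All sums over $t$ run from $1$ to $\mathcal L$.

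## III. Scheduling Scheme and Its Analysis

Given an ordering of $V$, let $A^{<v}$ denote the members of $A$ that precede $v$. For any sensor $v$, whether or not it belongs to $A$, define its *credit* as

$$c(v,A)=U(v\mid A^{<v}).$$

The credits of the members of $A$ telescope to $U(A)-U(\emptyset)$, so

$$U(A)=\sum_{v\in A}c(v,A). \tag{1}$$

If $A\subseteq B$, then $A^{<v}\subseteq B^{<v}$, and submodularity gives

$$c(v,B)\le c(v,A)\qquad\text{for every }v\in V. \tag{2}$$

### A. $\rho>1$

Algorithm 1 restates the scheme of [1]. Its output is feasible, since each sensor is active exactly once in any $T$ consecutive slots.

> **Algorithm 1** Greedy activation [1]
>
> 1. Start with $S_1=\dots=S_T=\emptyset$.
> 2. While an unscheduled sensor remains, choose an unscheduled $v$ and a slot $t\le T$ that maximize $U(v\mid S_t)$, and add $v$ to $S_t$. Ties are broken arbitrarily.
> 3. Extend the schedule to $\mathcal L$ slots by setting $S_{t+T}=S_t$.

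*Theorem 3.1:* In the model of Section II with $\rho>1$, Algorithm 1 satisfies $U_{ALG}\ge\frac12U_{OPT}$ for every integer $\alpha\ge1$.

*Proof:* Order the sensors as the algorithm schedules them, and let $g(v)\ge0$ be the gain of the step that schedules $v$. Just before that step, slot $t\le T$ holds exactly $S_t^{<v}$. The greedy rule and periodicity therefore give, for every $t$,

$$c(v,S_t)\le g(v),\quad\text{with equality if }v\in S_t. \tag{3}$$

Each sensor lies in exactly $\alpha$ of the sets $S_t$, so $U_{ALG}=\alpha\sum_v g(v)$ by (1).

Let $(X_t)$ be an optimal schedule, and put $Y_t=X_t\cup S_t$. By feasibility each sensor lies in at most $\alpha$ of the sets $X_t$, hence in at most $2\alpha$ of the sets $Y_t$. Thus

$$U_{OPT}\le\sum_t U(Y_t)\overset{(1)}{=}\sum_t\sum_{v\in Y_t}c(v,Y_t)\overset{(2),(3)}{\le}\sum_t\sum_{v\in Y_t}g(v)\le2\alpha\sum_v g(v)=2U_{ALG}.\qquad\blacksquare$$

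### B. $\rho\le1$

Here the scheme of [1] starts with every sensor active in all $T$ slots of a period. It gives the sensors one passive slot each, choosing the smallest loss of utility at every step, and then repeats the period. The result is feasible, since each sensor is passive exactly once in any $T$ consecutive slots.

*Theorem 3.2:* In the model of Section II with $\rho\le1$, this scheme satisfies $U_{ALG}\ge(1-\frac1T)U_{OPT}\ge\frac12U_{OPT}$ for every integer $\alpha\ge1$. The same holds however the passive slot of each sensor is chosen.

*Proof:* Take any ordering of $V$. Each sensor lies in exactly $\alpha(T-1)$ of the sets $S_t$, so

$$U_{ALG}\overset{(1)}{=}\sum_t\sum_{v\in S_t}c(v,S_t)\overset{(2)}{\ge}\sum_t\sum_{v\in S_t}c(v,V)\overset{(1)}{=}\alpha(T-1)\,U(V).$$

No slot can earn more than $U(V)$, so $U_{OPT}\le\alpha T\,U(V)$. ∎

Theorems 3.1 and 3.2 contain Lemma 4.1 and Theorems 4.3 and 4.4 of [1] in full.

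## IV. Discussion on Stronger Guarantees

The proof of Theorem 3.1 uses less than the model provides. Inequality (3) only requires that each sensor go to its best slot when its turn comes, so the sensors may be processed in any order. The competing schedule only has to activate each sensor at most $\alpha$ times, with no restriction on spacing.

The same count also gives a slightly better constant if we overlay the weakest greedy slot everywhere. Comparison with the weakest set appears in Boehmer's analysis of a truncated greedy algorithm for max-min allocation [5, Lemmas 3.2 and 3.4]. The constant below can also be extracted from the inequalities there, and we do not claim it as new.

*Corollary 4.1:* Under the assumptions of Theorem 3.1, $U_{ALG}\ge\frac{T}{2T-1}U_{OPT}$.

*Proof:* Put $G=\sum_v g(v)$, and let $S$ have the least utility among $S_1,\dots,S_T$. By (1) and (3), $\sum_{v\in S}g(v)=U(S)\le G/T$. Now take $Y_t=X_t\cup S$. By (2) and (3), we still have $c(v,Y_t)\le c(v,S)\le g(v)$. A sensor of $S$ lies in all $\alpha T$ sets $Y_t$, and any other sensor lies in at most $\alpha$ of them. Hence

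$$U_{OPT}\le\sum_t\sum_{v\in Y_t}g(v)\le\alpha G+\alpha(T-1)U(S)\le\Big(2-\frac1T\Big)U_{ALG}.\qquad\blacksquare$$

## V. Related Work

Assigning sensors to time-slots has been studied as Set $k$-Cover [6] and with submodular sensing quality [7]. For $\rho>1$ and one period, the problem is submodular welfare maximization, with sensors as items and slots as bidders. The greedy factor $1/2$ is due to Fisher, Nemhauser and Wolsey [2]. We know four forms of its proof.

*Induction.* Lehmann, Lehmann and Nisan [3] remove the first item and recurse on a residual instance, as does [1]. Our proof has no second instance, so it has no submodularity to re-establish and no optimal solution to modify.

*Marginals at the final solution.* The familiar direct proof, in the tradition of [2], first shows that $U(X)\le U(S)+\sum_{v\in X}U(v\mid S)$. It then applies submodularity a second time, to pass from the final set $S$ back to the set that $v$ met when it was scheduled. See [5] for a recent use. Expanding $U(X\cup S)$ in greedy order removes this detour and bounds the greedy and optimal sensors by the same inequality.

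*Gain variables.* Korula, Mirrokni and Zadimoghaddam [8] use prefix marginals in the union of a greedy and an optimal allocation. This is the closest precedent for our argument. When their indexing order is the arrival order, their Lemma 6 gives our bound $c(v,Y_t)\le g(v)$ for $v\in X_t$. They then use a second lemma to track how every greedy step changes all the gain variables. We apply the first bound to $v\in S_t$ as well. The sum then telescopes, and the second lemma is not needed.

*Potential function.* Buchbinder, Feldman, Filmus and Garg [4, Lemma 3.2 and Corollary 3.3] show that $f(A_i)+f(A_i\cup OPT^{(i)})$ never decreases. Here $f$ is the total utility on item–bidder pairs, $A_i$ is the greedy solution after $i$ steps, and $OPT^{(i)}$ is the unprocessed part of the optimum. Like ours, their proof uses monotonicity, submodularity and the greedy rule once each, so our saving over it is smaller than over the others. One fixed overlay replaces the potential and the sequence of hybrid solutions. Counting activations replaces the separate passage from one period to $\alpha$ periods. The same two facts, (1) and (2), also settle the case $\rho\le1$.

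Facts (1) and (2) are classical. Prefix marginals appear in Edmonds's work on polymatroids [9], and they underlie the chain-rule proofs of the Han and Shearer inequalities and of their submodular versions [10]. The display in the proof of Theorem 3.2 is that standard argument. Our observation there is only that it proves, and for $T>2$ strengthens, Theorem 4.4 of [1].

## VI. Conclusion

In the model of [1], the greedy guarantee for both charging regimes and any whole number of periods follows from the chain rule and a count of activations. We have not determined the exact worst-case ratio of either greedy scheme. The extensions proposed in [1], to partially charged sensors and to heterogeneous charging rates, are also outside the scope of this paper.

## References

[1] S. Tang, X.-Y. Li, X. Shen, J. Zhang, G. Dai, and S. K. Das, "Cool: On coverage with solar-powered sensors," in *IEEE ICDCS*, 2011.

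[2] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Mathematical Programming Study*, vol. 8, pp. 73–87, 1978.

[3] B. Lehmann, D. Lehmann, and N. Nisan, "Combinatorial auctions with decreasing marginal utilities," *Games and Economic Behavior*, vol. 55, pp. 270–296, 2006.

[4] N. Buchbinder, M. Feldman, Y. Filmus, and M. Garg, "Online submodular maximization: Beating 1/2 made simple," *Mathematical Programming*, pp. 149–169, 2020. Numbering follows arXiv:1807.05529.

[5] K. Boehmer, "Submodular max-min allocation under identical valuations," arXiv:2604.12417, 2026.

[6] Z. Abrams, A. Goel, and S. Plotkin, "Set k-cover algorithms for energy efficient monitoring in wireless sensor networks," in *IPSN*, 2004.

[7] A. Krause, R. Rajagopal, A. Gupta, and C. Guestrin, "Simultaneous placement and scheduling of sensors," Tech. Rep. CMU-ML-08-114, 2008.

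[8] N. Korula, V. Mirrokni, and M. Zadimoghaddam, "Online submodular welfare maximization: Greedy beats 1/2 in random order," *SIAM Journal on Computing*, vol. 47, no. 3, pp. 1056–1086, 2018. Numbering follows arXiv:1712.05450.

[9] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970, pp. 69–87.

[10] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Transactions on Information Theory*, vol. 56, no. 6, 2010.
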